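# Learning to Defer with Less Than One Output per Expert: Convex Surrogates, Conditional Independence, and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many real outputs a consistent convex surrogate needs for *learning to defer* (L2D) with $K$ classes and $J$ experts. The surrogates of Verma, Barrejón, and Nalisnick (2023) use $K+J$. That paper also assumes, in different places, that the experts are conditionally independent and that one expert is best. We show that the two assumptions together lower the number of outputs. Suppose that the best expert leads by a margin $\gamma$. Firstly, we construct a consistent convex surrogate with $(1-1/K)J+O(K\log J\log(2/\gamma))$ outputs. Secondly, we prove a matching lower bound for all convex losses and all decoders: for fixed $K$ and $\log J\ll\log(1/\gamma)\ll J/\log J$, the optimum is $(1-1/K+o(1))J$. Binary classification thus costs half an output per expert, whereas either assumption alone leaves the cost at one. Lastly, we identify label-dependent expertise as the source of the linear term. With it, $\Omega(J)$ outputs are needed even at a constant margin. Without it, $K+O(\log J\log(2/\gamma))$ suffice.

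## 1 INTRODUCTION

An L2D system either classifies an input or passes it to an expert. Verma et al. (2023) gave the first consistent surrogate losses for systems with several experts. Both of their losses are convex and assign one score to every class and every expert. It is natural to ask whether all of these scores are needed.

The usual lower bounds on the dimension of a convex surrogate move the conditional distribution along a line that leaves the surrogate's minimizer fixed (Ramaswamy and Agarwal, 2016). In L2D, such a line generally makes the experts correlated. However, Verma et al. treat the experts as independent given the features and the label (their Appendix A.2). When building ensembles, they also assume a unique best expert (their Section 5). Their losses exploit neither assumption, and the usual lower bounds do not say how much a different loss could gain.

In this paper, we determine that gain to first order. Over a wide range of margins, $1-1/K$ outputs per expert are necessary and sufficient. Both directions come from viewing the $K$ labels as parties in a communication problem, where party $y$ holds the experts' accuracies on label $y$. The upper bound combines a linear code among these parties with a root-finding algorithm, all inside a single convex loss. The lower bound combines a cut-and-paste property of convex minimization with a waist inequality.

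## 2 LEARNING TO DEFER

**Data.** Let $K,J\ge2$ and write $[n]=\{1,\dots,n\}$. An example consists of features $x$ and an outcome $\omega=(y,m_1,\dots,m_J)\in\Omega=[K]^{J+1}$. Here $y$ is the label and $m_j$ is the prediction of expert $j$. Let $Z_j=\mathbb I[m_j=y]$. We write $P\in\Delta(\Omega)$ for the conditional law of $\omega$ at a given $x$, and put
$$\eta_k=P(y=k),\qquad p_j=P(Z_j=1).$$

**Models and Learning.** The actions are $\mathcal Y^\bot=[K]\cup\{\bot_1,\dots,\bot_J\}$. Predicting $k$ has accuracy $\eta_k$, and deferring to expert $j$ has accuracy $p_j$. The regret $\mathrm{reg}_P(c)$ is the best accuracy minus the accuracy of action $c$. Its average over $x$ is the excess $0$–$1$ risk.

A *convex surrogate with $d\ge1$ outputs* consists of a convex set $C\subseteq\mathbb R^d$, a loss $\psi:C\times\Omega\to[0,\infty)$ that is convex in its first argument, and an arbitrary decoder $\mathrm{dec}:C\to\mathcal Y^\bot$. Let $R_P(u)=\mathbb E_P\,\psi(u,\omega)$. The surrogate is *calibrated on* $\mathcal P\subseteq\Delta(\Omega)$ if
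$$\inf\{R_P(u):\mathrm{reg}_P(\mathrm{dec}(u))>0\}>\inf_{u\in C}R_P(u)\qquad\text{for all }P\in\mathcal P.$$
Denote the least such $d$ by $d(\mathcal P)$. Consistency implies calibration, by taking a one-point feature space. Hence our lower bounds apply to every consistent convex surrogate.

**Expert Models.** We consider three compact subsets of $\Delta(\Omega)$.

- $\mathcal I$: the predictions $m_1,\dots,m_J$ are independent given $y$. This is the model of Dawid and Skene (1979), with parameters that may depend arbitrarily on $x$.
- $\mathcal U\subseteq\mathcal I$: in addition, $Z_1,\dots,Z_J$ are independent without conditioning on $y$. This holds when no expert's accuracy at $x$ depends on the label.
- $\mathcal M_\gamma$, for $0<\gamma<1$: some expert $j^*$ has $p_{j^*}\ge p_j+\gamma$ for all $j\ne j^*$.

Write $\mathcal I_\gamma=\mathcal I\cap\mathcal M_\gamma$ and $\mathcal U_\gamma=\mathcal U\cap\mathcal M_\gamma$. The margin concerns only the experts. Classes may tie with each other and with the best expert.

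## 3 SURROGATES WITH FEWER OUTPUTS

We begin with the construction. Define
$$\Lambda=\big(\lceil\log_2J\rceil+1\big)\big(\lceil\log_2(1/\gamma)\rceil+3\big).$$

**Theorem 3.1.** *For all $K,J\ge2$ and $0<\gamma<1$,*
$$d(\mathcal I_\gamma)\le\Big(1-\frac1K\Big)J+K(\Lambda+3),\qquad d(\mathcal U_\gamma)\le K+\Lambda.$$
*Both bounds are achieved by twice differentiable, strictly convex losses on $\mathbb R^d$. If the conditional laws lie in the corresponding class, then every measurable predictor satisfies*
$$\text{excess 0–1 risk}\le c(K,J,\gamma)\sqrt{\text{excess surrogate risk}}.$$

The proof is in Appendices A.1 and A.2. For $K=2$, $J=1000$, and $\gamma=0.01$, the two bounds are $726$ and $112$. The construction has three ingredients.

**Root Finding.** If the $Z_j$ are independent, then $\mathbb E\prod_j(t-Z_j)=\prod_j(t-p_j)$. A single expectation thus evaluates a polynomial whose largest root is the best accuracy. Using the higher-order Newton iteration of Louis and Vempala (2016), $\Lambda$ adaptively chosen expectations identify the best expert.

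**Coding Across Labels.** In $\mathcal I$, the $Z_j$ are independent only given the label. Take $K=2$ and two experts, with accuracies $a_1,a_2$ on label 1 and $b_1,b_2$ on label 2. The single expectation $w=\eta_2b_1-\eta_1a_2$ gives
$$p_1=w+\eta_1(a_1+a_2),\qquad p_2=-w+\eta_2(b_1+b_2).$$
Once $w$ is known, the unknown part of each accuracy involves only one label, and there independence is available. In general, $K-1$ expectations serve $K$ experts.

**One Convex Loss.** Any sequence of expectations, each chosen continuously from the earlier answers, can be approximated by the minimizer of one convex loss. This costs one output per expectation.

If the loss is drawn at random before training, the margin assumption can be exchanged for a small excess risk.

**Corollary 3.2.** *For $0<\varepsilon\le1/2$, there is a finite family of strictly convex surrogates, each with at most $(1-1/K)J+O(K\log J\log(J/\varepsilon))$ outputs, with the following property. For every data distribution whose conditional laws lie in $\mathcal I$, the population minimizer of a uniformly random member has expected excess $0$–$1$ risk at most $3\varepsilon$. For $\mathcal U$, the same holds with $K+O(\log J\log(J/\varepsilon))$ outputs.*

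The proof is in Appendix A.3.

## 4 LOWER BOUNDS

We next show that the rate of the code above cannot be improved.

### 4.1 The Sharp Constant

**Theorem 4.1.** *For all $K,J\ge2$ and $0<\gamma<1$,*
$$d(\mathcal I_\gamma)\ge\Big(1-\frac1K\Big)(J-1)\left(1-\frac{\log(8K^2J)}{\log(1/\gamma)}\right).$$

The proof is in Appendices A.4 and A.5. The surrogate risk is a sum of $K$ convex functions, one per label. Its minimizer and the $K$ gradients at that point are described by $Kd$ numbers. If two distributions share these numbers, we can exchange their expert accuracies on any one label without moving the minimizer. The exchange preserves conditional independence.

The difficulty is that the exchange may create a near tie, where the surrogate is allowed to fail. We therefore look for two such distributions whose difference is close to a point of a suitable lattice. A waist inequality supplies them unless $Kd$ is nearly $(K-1)(J-1)$.

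Theorems 3.1 and 4.1 together give our main result.

**Corollary 4.2.** *Fix $K$ and let $J\to\infty$. If $\log(1/\gamma)/\log J\to\infty$ and $\log(1/\gamma)=o(J/\log J)$, then*
$$d(\mathcal I_\gamma)=\Big(1-\frac1K+o(1)\Big)J.$$
*For example, $\gamma=2^{-\sqrt J}$ gives $d(\mathcal I_\gamma)=(1-1/K)J\pm O_K(\sqrt J\log J)$.*

### 4.2 Constant Margins

Theorem 4.1 is vacuous for large margins. A different argument shows that the growth is still linear.

**Theorem 4.3.** *For all $K,J\ge2$ and $0<\gamma\le3/32$, we have $d(\mathcal I_\gamma)\ge(J-1)/22$.*

The proof is in Appendix A.6. For fixed $K$ and fixed $\gamma\le3/32$, allowing expertise to depend on the label therefore raises the number of outputs from $O(\log J)$ to $\Theta(J)$.

## 5 NECESSITY OF BOTH ASSUMPTIONS

Lastly, we check that neither assumption gives the saving on its own.

**Proposition 5.1.** *Without a margin, $d(\mathcal U)=d(\mathcal I)=d(\Delta(\Omega))=K+J-1$.*

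**Proposition 5.2.** *Without independence, $d(\mathcal M_\gamma)\ge J-1$ whenever $\gamma\le1/(96J^4)$.*

The proofs are in Appendix A.7. The softmax loss of Verma et al. is invariant under a common shift of its scores, so one score can be fixed at zero. By Proposition 5.1, it then has the least possible dimension when ties are allowed, even for independent experts.

In the regime of Corollary 4.2, the limiting number of outputs per expert is as follows.

| Experts | Ties allowed | Margin $\gamma$ |
|---|---|---|
| Arbitrarily dependent | $1$ | $1$ |
| Independent given the label | $1$ | $1-1/K$ |
| Independent correctness | $1$ | $0$ |

## 6 RELATED WORK

**Learning to Defer.** Verma et al. (2023) extend the single-expert losses of Mozannar and Sontag (2020) and Verma and Nalisnick (2022). Later multi-expert surrogates address consistency bounds (Mao et al., 2024), underfitting (Liu et al., 2026), and coupling between scores (Montreuil et al., 2026). They retain a score for each expert. We know of no earlier consistent convex surrogate for $\mathcal I_\gamma$ with fewer than $J-o(J)$ outputs, and of no earlier lower bound for this class that grows with $J$.

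**Dimension of Convex Surrogates.** Ramaswamy and Agarwal (2016) introduced convex calibration dimension. Finocchiaro et al. (2021) developed related bounds based on affine subspaces contained in level sets. Zhang (2026) recently applied the method of Ramaswamy and Agarwal to the Jaccard loss. Proposition 5.2 adapts the same method, but our other lower bounds must stay inside a nonconvex model. Agarwal and Agarwal (2015) and Nueve et al. (2024) obtain logarithmic dimension for classification when one label has probability above one half. Our construction needs only a gap between the two best experts, and its cost is logarithmic in that gap. Casalaina-Martin et al. (2017) reduce dimension using several independent outcomes for one input. We observe only one outcome per input.

**Communication and Geometry.** Cut-and-paste arguments are standard in communication complexity (Kushilevitz and Nisan, 1997), and Abelson (1980) studied communication with real messages. Our code follows the idea of network coding (Ahlswede et al., 2000), where one combination serves receivers with different side information. The root-finding step is due to Louis and Vempala (2016). The lower bounds use Klartag's (2017) form of Gromov's (2003) waist inequality and the unique-disjointness bound of Kaibel and Weltge (2015).

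## 7 CONCLUSIONS

We have shown that conditional independence and a separated best expert reduce the cost of convex L2D to $1-1/K$ outputs per expert. This rate is optimal in the regime of Corollary 4.2.

Our results concern dimension only. We do not bound $c(K,J,\gamma)$, the constructed losses may be very poorly conditioned, and they save nothing for small expert pools. Three questions remain open: the leading constant at a fixed margin, the exact dimension when the best expert is unique but has no uniform margin, and whether random surrogates can improve on Corollary 3.2.

## A Proofs and Derivations

### A.1 From Adaptive Expectations to One Convex Loss

Call $\psi:\mathbb R^e\times\Omega\to[0,\infty)$ *regular* if each $\psi(\cdot,\omega)$ is $C^2$, has a positive definite Hessian everywhere, and tends to infinity at infinity. We allow the trivial case $e=0$.

For a regular loss, the minimizer $u_\psi(P)$ of $R_P$ is unique. It lies in a compact set independent of $P$, since $R_P(u)\ge\min_\omega\psi(u,\omega)$ and $R_P(0)\le\max_\omega\psi(0,\omega)$. It is therefore continuous in $P$. The Hessians are uniformly positive definite within distance one of this compact set. By convexity, there is $c_0>0$ such that
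$$R_P(u)-R_P(u_\psi(P))\ge c_0\min\{1,\|u-u_\psi(P)\|^2\}\qquad\text{for all }P,u.\tag{1}$$

**Lemma A.1.** *Let $\psi$ be regular on $\mathbb R^e$, let $\phi:\mathbb R^e\times\Omega\to\mathbb R^{e'}$ be $C^2$ with compact support, and let $\varepsilon>0$. There is a regular loss on $\mathbb R^{e+e'}$ whose minimizer $(u'(P),v'(P))$ satisfies, for every $P\in\Delta(\Omega)$,*
$$\|u'(P)-u_\psi(P)\|<\varepsilon,\qquad v'(P)=\mathbb E_P\,\phi(u'(P),\omega).$$

*Proof.* Take $B>2\sup\|\phi\|_\infty$. Choose a $C^2$ function $H\ge0$ with $H''>0$, with $H'$ bounded, and with $H(s)=s^2$ for $|s|\le B$. For $\lambda>0$, set
$$\psi'(u,v,\omega)=\psi(u,\omega)+\lambda\sum_iH\big(v_i-\phi_i(u,\omega)\big).$$
Its second derivative in the direction $(a,b)$ is
$$a^\top\Big(\nabla^2\psi-\lambda\sum_iH'(v_i-\phi_i)\nabla^2\phi_i\Big)a+\lambda\sum_iH''(v_i-\phi_i)\,(b_i-\nabla\phi_i\cdot a)^2.$$
Since $H'$ is bounded and $\phi$ has compact support, the matrix in parentheses is positive definite everywhere for small $\lambda$. The expression is then positive for $(a,b)\ne0$. Also $\psi'$ tends to infinity at infinity, so it is regular.

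For fixed $u$, the point $v=\mathbb E_P\,\phi(u,\omega)$ puts every argument of $H$ in its quadratic range. It is therefore stationary and minimizes the risk over $v$. The resulting risk lies between $R_P(u)$ and $R_P(u)+\lambda e'B^2$. Hence $R_P(u'(P))\le\min R_P+\lambda e'B^2$. For small $\lambda$, the claim follows from (1). ∎

A *scheme of length $N$* on a compact set $\mathcal P\subseteq\Delta(\Omega)$ is a sequence of continuous maps $q_1,\dots,q_N:\mathcal P\to\mathbb R^\Omega$, called *queries*. Their *answers* are $o_s(P)=\mathbb E_{\omega\sim P}[q_s(P)(\omega)]$. We require that $q_s(P)$ be determined by $o_{<s}(P)=(o_1(P),\dots,o_{s-1}(P))$. Write $o=(o_1,\dots,o_N)$.

**Lemma A.2.** *For every scheme of length $N$ and every $\varepsilon>0$, there is a regular loss $\psi$ on $\mathbb R^N$ with $\|u_\psi(P)-o(P)\|<\varepsilon$ for all $P\in\mathcal P$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. A continuous surjection between compact Hausdorff spaces is a quotient map. Thus $q_N=g\circ o_{<N}$ for a continuous function $g$ on the compact set $o_{<N}(\mathcal P)$.

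Choose a compactly supported $C^2$ function $\phi$ within $\varepsilon/4$ of $g$ on that set, for every $\omega$. Choose $\varepsilon'\in(0,\varepsilon/4]$ so that $\phi$ varies by less than $\varepsilon/4$ over distances at most $\varepsilon'$. Apply the induction hypothesis and then Lemma A.1, each with tolerance $\varepsilon'/2$. The first $N-1$ coordinates of the minimizer are within $\varepsilon'$ of $o_{<N}(P)$, and the last is within $\varepsilon/2$ of $o_N(P)$. ∎

**Lemma A.3.** *Let $\mathcal P\subseteq\mathcal M_\gamma$ be compact. Suppose that the answers of a scheme of length $N$ determine the best expert on $\mathcal P$. Then there are a regular loss on $\mathbb R^{N+K}$, a measurable decoder, and $c<\infty$ such that*
$$\mathrm{reg}_P(\mathrm{dec}(z))\le c\sqrt{R_P(z)-\min R_P}\qquad\text{for all }P\in\mathcal P,\ z\in\mathbb R^{N+K}.\tag{2}$$

*Proof.* Let $\mathcal P_j$ be the compact subset on which expert $j$ is best. The compact sets $o(\mathcal P_j)$ are disjoint. Choose $\varepsilon\in(0,1]$ so that their closed $3\varepsilon$-neighborhoods $V_j$ are disjoint. Take compactly supported smooth functions $\chi_j$ equal to $1$ on $V_j$ and to $0$ on every other $V_i$.

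Apply Lemma A.2 with tolerance $\varepsilon$. Then apply Lemma A.1 with tolerance $\varepsilon$ and
$$\phi_k(u,\omega)=\sum_j\chi_j(u)\big(\mathbb I[y=k]-Z_j\big),\qquad k\in[K].$$
For $P\in\mathcal P_j$, the minimizer satisfies $\|u'(P)-o(P)\|<2\varepsilon$, and so $v'_k(P)=\eta_k-p_j$ exactly.

Decode $z=(u,v)$ as follows. If $\max_kv_k>0$, predict the first class attaining the maximum. Otherwise defer to the expert $j$ with $u\in V_j$, or to expert 1 if there is none.

Let $\rho$ be the distance from $z$ to the minimizer. If $\rho<\varepsilon$, then $u$ identifies the best expert and each $v_k$ is within $\rho$ of $\eta_k-p_{j^*}$. The regret is then at most $2\rho$. Otherwise it is at most $1$. In both cases it is at most $(2/\varepsilon)\min\{1,\rho\}$, and (1) gives (2). ∎

### A.2 Proof of Theorem 3.1: The Construction

Inequality (2) implies calibration. Averaging it over $x$ and applying Jensen's inequality gives the excess risk bound. It therefore suffices to construct a scheme that identifies the best expert. We first treat $\mathcal I_\gamma$.

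**Step 1: The code.** Let $b=\lceil J/K\rceil$. Arrange the experts in a $K\times b$ array, indexed by $(k,i)$. Put $Z_{k,i}=p_{k,i}=0$ in unused positions. Let $S_i=\sum_kZ_{k,i}$ and
$$w_{k,i}=\mathbb E_P\big[Z_{k,i}-\mathbb I[y=k]\,S_i\big].$$
We have $\sum_kw_{k,i}=0$ and $\sum_k\eta_k=1$. Thus $(K-1)(b+1)$ fixed queries determine all of $w$ and $\eta$. Write $\mathbf w_k$ and $\mathbf p_k$ for row $k$ of the arrays $w$ and $p$, and $S=(S_1,\dots,S_b)$.

Let $F$ be a polynomial in $b$ variables that is *multi-affine*, meaning of degree at most one in each variable. We claim that one further query returns $F(\mathbf p_k)$. The expression
$$D_F(\mathbf w,\eta,s)=\frac{F(\mathbf w+\eta s)-F(\mathbf w)}{\eta}$$
is a polynomial in $(\mathbf w,\eta,s)$, so it is also defined at $\eta=0$. Use the query
$$q(\omega)=F(\mathbf w_k)+\mathbb I[y=k]\,D_F(\mathbf w_k,\eta_k,S).\tag{3}$$
It is continuous in $\mathbf w_k$, $\eta_k$, and the coefficients of $F$.

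Suppose that $\eta_k>0$. The columns contain disjoint sets of experts, so the $S_i$ are independent given $y=k$. Since $F$ is multi-affine,
$$\mathbb E_P\,q=\mathbb E_P[F(\mathbf w_k+\eta_kS)\mid y=k]=F\big(\mathbf w_k+\eta_k\,\mathbb E_P[S\mid y=k]\big)=F(\mathbf p_k).$$
If $\eta_k=0$, then $\mathbf w_k=\mathbf p_k$ and the answer is again $F(\mathbf p_k)$.

**Step 2: The largest root.** Let $G_k\subseteq[J]$ be the set of experts in row $k$. Put
$$f_k(t)=\prod_{j\in G_k}(t-p_j),\qquad r=\lceil\log_2J\rceil,\qquad p^*=\max_jp_j.$$
We maintain a number $t>p^*$ that is continuous in $P$ and determined by the earlier answers. Initially $t=2$.

In each round, query $f_k(t),f_k'(t),\dots,f_k^{(r)}(t)$ for every $k$. These are multi-affine in $\mathbf p_k$, so (3) obtains them with $K(r+1)$ queries. As $f_k(t)>0$, the answers determine
$$\sigma=\sum_{j=1}^J(t-p_j)^{-r}=\frac{(-1)^{r-1}}{(r-1)!}\sum_k(\log f_k)^{(r)}(t).$$
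Let $h=t-p^*$. Then $h^{-r}<\sigma\le Jh^{-r}\le(2/h)^r$, and so $h/2\le\sigma^{-1/r}<h$. Replace $t$ by $t-\sigma^{-1/r}$. This update is continuous, keeps $h$ positive, and at least halves it.

After $T=\lceil\log_2(1/\gamma)\rceil+2$ rounds, we have $0<h\le\gamma/2$. The number $\theta=t-\gamma$ then satisfies
$$p_j<\theta<p_{j^*}\qquad\text{for all }j\ne j^*.$$

**Step 3: The index.** For each $k\in[K]$ and $\ell\in[r]$, query the product of $\theta-p_j$ over those $j\in G_k$ for which bit $\ell$ of $j-1$ equals one. Bit $\ell$ of $j^*-1$ equals one exactly when one of these $K$ products is negative. Hence these $Kr$ queries determine $j^*$.

**Counting.** Steps 2 and 3 use at most $K(r+1)(T+1)=K\Lambda$ queries. By Lemma A.3,
$$d(\mathcal I_\gamma)\le(K-1)(b+1)+K\Lambda+K\le(1-1/K)J+K(\Lambda+3).$$

On $\mathcal U_\gamma$, we have $\mathbb E_PF(Z)=F(p)$ for every multi-affine $F$. We omit Step 1 and run Steps 2 and 3 with a single row containing all experts. This uses at most $\Lambda$ queries, so $d(\mathcal U_\gamma)\le K+\Lambda$. ∎

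### A.3 Proof of Corollary 3.2: Random Tie Breaking

Let $N=\lceil J^2/\varepsilon\rceil$ and $\gamma=\varepsilon/(2N)$. For each $\xi\in\{1/N,2/N,\dots,1\}^J$, set
$$\tilde p_j=(1-\varepsilon)p_j+\varepsilon\xi_j\in[0,1].$$
Run Steps 2 and 3 with $\tilde p$ in place of $p$, on the compact subset of $\mathcal I$ (or $\mathcal U$) where $\tilde p$ has margin $\gamma$. The queried polynomials remain multi-affine in $p$.

Apply the construction of Lemma A.3, with $\mathcal P_j$ now the set where $\tilde p_j$ is largest. On this subset, the minimizer selects the most accurate action among the classes and the expert maximizing $\tilde p_j$. Its regret is at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$.

Now fix $P$ and draw $\xi$ uniformly. For $i\ne j$ and a given $\xi_i$, at most one value of $\xi_j$ makes $|\tilde p_i-\tilde p_j|<\gamma$. The margin therefore fails with probability at most $\binom J2/N\le\varepsilon$. The expected regret at $P$ is at most $3\varepsilon$, and we average over $x$. ∎

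### A.4 A Cut-and-Paste Property of Convex Surrogates

A surrogate need not be differentiable or attain its infimum. The following lemma removes both difficulties.

**Lemma A.4.** *Suppose that a convex surrogate is calibrated on a nonempty compact set $\mathcal Q$ whose members have a common support. Let $\delta>0$. There are a nonempty compact convex set $Q\subseteq C$ and smooth, strictly convex functions $\tilde\psi(\cdot,\omega)$ on $\mathbb R^d$ such that*
$$\tilde u(P)=\arg\min_{u\in Q}\mathbb E_P\,\tilde\psi(u,\omega)$$
*is continuous on $\Delta(\Omega)$ and satisfies $\mathrm{reg}_P(\mathrm{dec}(\tilde u(P)))<\delta$ for all $P\in\mathcal Q$.*

*Proof.* For nonempty $D\subseteq C$, put $I_D(P)=\inf_{u\in D}R_P(u)$. If all likelihood ratios of $P,P'\in\mathcal Q$ lie in $[e^{-s},e^s]$, then nonnegativity of $\psi$ gives $e^{-s}I_D(P)\le I_D(P')\le e^sI_D(P)$. Thus $I_D$ is continuous on $\mathcal Q$.

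Let $c$ be an action in the range of the decoder. By calibration, $I_{\mathrm{dec}^{-1}(c)}-I_C$ is positive on the compact set $\{P\in\mathcal Q:\mathrm{reg}_P(c)\ge\delta\}$. There are finitely many actions. Hence there is $\varepsilon>0$ such that, for $P\in\mathcal Q$,
$$R_P(u)\le I_C(P)+3\varepsilon\quad\Longrightarrow\quad\mathrm{reg}_P(\mathrm{dec}(u))<\delta.\tag{4}$$

A finite convex function has the same infimum over $C$ as over its relative interior $\mathrm{ri}\,C$. The relatively open sets $\{P:R_P(u)<I_C(P)+\varepsilon\}$, for $u\in\mathrm{ri}\,C$, therefore cover $\mathcal Q$. Take a finite subcover, and let $Q\subseteq\mathrm{ri}\,C$ be the convex hull of the corresponding points.

On $Q$, each $\psi(\cdot,\omega)$ is continuous and has a supporting affine function at every point. By compactness, it is uniformly approximated by a maximum of finitely many affine functions. Replace this maximum by a log-sum-exp at low temperature, and add a small positive multiple of $\|u\|^2$. This gives a smooth, strictly convex $\tilde\psi$ within $\varepsilon$ of $\psi$ on $Q$.

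For $P\in\mathcal Q$, we get $R_P(\tilde u(P))\le\min_QR_P+2\varepsilon\le I_C(P)+3\varepsilon$, so (4) applies. Continuity of $\tilde u$ follows from uniqueness of the minimizer on a compact set. ∎

Let $2\le L\le K$ and $\mathcal B=[9/16,15/16]^J$. For $a=(a^1,\dots,a^L)\in\mathcal B^L$, define $P_a\in\mathcal I$ as follows. The label is uniform on $[L]$. Given $y$, expert $j$ independently predicts $y$ with probability $a^y_j$, and otherwise predicts a fixed label different from $y$. These laws have a common support, and
$$p_j=\frac1L\sum_ya_j^y\ge\frac9{16},\qquad\eta_k\le\frac12.$$
A *hybrid* of $a$ and $a'$ is any $a''$ with $a''^y\in\{a^y,a'^y\}$ for every $y$.

**Lemma A.5.** *If a convex surrogate with $d$ outputs is calibrated on $\mathcal I_\gamma$, then there is a continuous map $\tau:\mathcal B^L\to\mathbb R^{Ld}$ with two properties.*

1. *If $\tau(a)=\tau(a')$, then every hybrid of $a$ and $a'$ has the same value of $\tau$.*
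2. *If $\tau(a)=\tau(a')$ and $P_a,P_{a'}\in\mathcal M_\gamma$, then $P_a$ and $P_{a'}$ have the same best expert.*

*Proof.* Let $\mathcal Q=\{P_a:a\in\mathcal B^L\}\cap\mathcal M_\gamma$. If it is empty, take $\tau$ constant. Otherwise apply Lemma A.4 with $\delta=\min\{\gamma,1/16\}$. On $\mathcal Q$, the only action with regret below $\delta$ is deferral to the best expert.

The vector $G^y(u,a^y)=\mathbb E_{P_a}[\nabla\tilde\psi(u,\omega)\mid y]$ depends on $a$ only through $a^y$. The first-order optimality condition says that $u=\tilde u(P_a)$ if and only if
$$u=\mathrm{Proj}_Q\Big(u-\sum_yG^y(u,a^y)\Big).\tag{5}$$
With $u=\tilde u(P_a)$ and $v^y=G^y(u,a^y)$, define
$$\tau(a)=\Big(u-\sum_{y=1}^Lv^y,\ v^1,\dots,v^{L-1}\Big).$$
This map is continuous. By (5), its first block determines $u$, which proves property 2. Its value then also determines every $v^y$, including $v^L$.

Suppose that $\tau(a)=\tau(a')$ and that $a''$ is a hybrid. Then $G^y(u,a''^y)=v^y$ for all $y$. So $u$ satisfies (5) for $a''$, and $\tau(a'')=\tau(a)$. ∎

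We use the following special case of Theorem 5.7 of Klartag (2017).

**Theorem A.6 (waist inequality).** *Let $1\le\ell\le n$, let $f:[-1,1]^n\to\mathbb R^\ell$ be continuous, and let $0<\rho<1$. Let $\mu$ be the uniform probability measure on $[-1,1]^n$. Then some fiber $F$ of $f$ satisfies*
$$\mu\big(F+[-\rho,\rho]^n\big)\ge\Big(\frac{\rho}{2+\rho}\Big)^{\ell}.$$

### A.5 Proof of Theorem 4.1: The Sharp Constant

Let $d=d(\mathcal I_\gamma)$ and $n=(K-1)(J-1)$. We may assume that $8K^2J\gamma<1$ and $Kd\le n$, since otherwise the bound is immediate. Take $\tau$ from Lemma A.5 with $L=K$.

**A cube of laws with equal accuracies.** Index $t\in[-1,1]^n$ by pairs $(y,j)$ with $y<K$ and $j<J$. Extend it by $t^y_J=0$ and $t^K=-\sum_{y<K}t^y$. Define
$$a^y_j(t)=\frac34+2\gamma j+\frac{t^y_j}{8K}.$$
Since $2\gamma J<1/16$ and $|t^y_j|<K$, we have $a(t)\in\mathcal B^K$. The accuracies under $P_{a(t)}$ are $p_j=3/4+2\gamma j$ for every $t$. Thus $P_{a(t)}\in\mathcal M_\gamma$, and its best expert is $J$.

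**Two points of one fiber.** Put $\rho=2K^2\gamma<1$ and $M=16K^2J\gamma$. Note that $\rho/(2+\rho)\ge\gamma$. By Theorem A.6, the map $t\mapsto\tau(a(t))$ has a fiber $F$ with
$$\mathrm{vol}\big(F+[-\rho,\rho]^n\big)\ge2^n\gamma^{Kd}.$$
Suppose that $2^n\gamma^{Kd}>M^n$. A measurable set of volume greater than $M^n$ cannot project injectively to $\mathbb R^n/M\mathbb Z^n$ (Blichfeldt's principle). Hence there are $t,t'\in F$ with
$$t'-t=Mz+e,\qquad z\in\mathbb Z^n\setminus\{0\},\qquad\|e\|_\infty\le2\rho.$$
After exchanging $t$ and $t'$ if necessary, we have $z^y_i\ge1$ for some $y<K$ and $i<J$.

**The hybrid keeps the margin.** Take the hybrid that uses $a^y(t')$ for this label $y$ and uses $a(t)$ for all other labels. With $z^y_J=e^y_J=0$, its accuracies are
$$p_j=\frac34+2\gamma\,(j+Jz^y_j)+\frac{e^y_j}{8K^2},\qquad\text{where }\Big|\frac{e^y_j}{8K^2}\Big|\le\frac\gamma2.$$
The integers $j+Jz^y_j$ are distinct modulo $J$. Any two accuracies therefore differ by at least $\gamma$, so the hybrid's law lies in $\mathcal M_\gamma$. Moreover $i+Jz^y_i>J$, which gives $p_i>p_J$. The hybrid has the same value of $\tau$ as $a(t)$ but a different best expert. This contradicts Lemma A.5.

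We conclude that $\gamma^{Kd}\le(M/2)^n=(8K^2J\gamma)^n$. Taking logarithms,
$$Kd\,\log(1/\gamma)\ge n\big(\log(1/\gamma)-\log(8K^2J)\big),$$
which is the claimed bound. ∎

### A.6 Proof of Theorem 4.3: Constant Margins

We use the following bound of Kaibel and Weltge (2015, proof of Theorem 1). Let $\mathcal R$ be a family of pairs $(A,B)$ of disjoint subsets of an $N$-element set. If $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in\mathcal R$, then $|\mathcal R|\le2^N$.

Let $d=d(\mathcal I_\gamma)$ and $n=J-1$. We may assume that $2d\le n$. Take $\tau$ from Lemma A.5 with $L=2$.

**A cube of laws.** Let $\kappa(s)$ equal $1$ for $s\le-0.4$, equal $0$ for $s\ge-0.35$, and be linear in between. For $t\in[-1,1]^n$ and $j<J$, put
$$a^1_j(t)=\tfrac9{16}+\tfrac38\kappa(t_j),\qquad a^2_j(t)=\tfrac9{16}+\tfrac38\kappa(-t_j),\qquad a^1_J=a^2_J=\tfrac{27}{32}.$$
The hybrid $(a^1(t),a^2(t'))$ has accuracies $p_j=\frac9{16}+\frac3{16}\ell_j$, where
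$$\ell_j=\kappa(t_j)+\kappa(-t'_j)\quad(j<J),\qquad\ell_J=\tfrac32.$$
If $t=t'$, then $\ell_j\le1$ for all $j<J$, so expert $J$ is best with margin at least $3/32$. If instead $\ell_i=2$ for one $i<J$ and $\ell_j\le1$ for all other $j<J$, then expert $i$ is best with margin $3/32$. By Lemma A.5, the second case cannot occur when $t$ and $t'$ lie in the same fiber $F$ of $t\mapsto\tau(a(t))$.

**Cells.** Partition $[-1,1]$ into the five intervals below. The last column holds for every $s$ within $0.1$ of the interval.

| Interval | Probability | Type | $(\kappa(s),\kappa(-s))$ |
|---|---|---|---|
| $[-1,-\frac12]$ | $1/4$ | flat | $(1,0)$ |
| $(-\frac12,-\frac14)$ | $1/8$ | transition | second entry is $0$ |
| $[-\frac14,\frac14]$ | $1/4$ | flat | $(0,0)$ |
| $(\frac14,\frac12)$ | $1/8$ | transition | first entry is $0$ |
| $[\frac12,1]$ | $1/4$ | flat | $(0,1)$ |

Products of these intervals partition the cube into cells. Fix a fiber $F$, and let $F^+=F+[-0.1,0.1]^n$.

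Fix a set of $N$ flat coordinates, and fix a transition interval for each of the other $n-N$ coordinates. A cell with this pattern corresponds to a disjoint pair $(A,B)$. Here $A$ is the set of its coordinates in the first interval and $B$ is the set in the last.

Suppose that two such cells $(A,B)$ and $(A',B')$ meet $F^+$. Choose $t,t'\in F$ within $\ell_\infty$-distance $0.1$ of them, respectively. By the table, $\ell_j=2$ for $j\in A\cap B'$, and $\ell_j\le1$ for every other $j<J$. Hence $|A\cap B'|\ne1$. By the Kaibel–Weltge bound, at most $2^N$ cells with this pattern meet $F^+$.

**Measure.** Summing over patterns, every fiber satisfies
$$\mu(F^+)\le\sum_{N=0}^n\binom nN\Big(\frac28\Big)^{n-N}\Big(\frac24\Big)^N=\Big(\frac34\Big)^n.$$
Theorem A.6 with $\rho=0.1$ gives a fiber with $\mu(F^+)\ge21^{-2d}$. Therefore
$$d\ge\frac{\log(4/3)}{2\log21}\,n\ge\frac n{22}.\qquad∎$$

### A.7 Proofs of Propositions 5.1 and 5.2

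*Proof of Proposition 5.1.* The squared loss with target $(\mathbb I[y=1],\dots,\mathbb I[y=K-1],Z_1,\dots,Z_J)$ estimates all the accuracies. With the plug-in decoder, it is calibrated on $\Delta(\Omega)$ and has $K+J-1$ outputs. It remains to bound $d(\mathcal U)$ from below.

Let $\mathbb S$ be the sphere of radius $1/(2K)$ in the subspace $\{\xi\in\mathbb R^{\mathcal Y^\bot}:\sum_{k\in[K]}\xi_k=0\}$. This sphere has dimension $K+J-2$. For $\xi\in\mathbb S$, define $P_\xi$ by $\eta_k=1/K+\xi_k$ and $p_j=1/K+\xi_{\bot_j}$, with $y,Z_1,\dots,Z_J$ independent. An incorrect expert predicts a fixed label different from $y$. These laws form a compact subset of $\mathcal U$ with a common support.

No vector in $\mathbb S$ is constant. By compactness, there is $\delta>0$ with $\max_c\xi_c-\min_c\xi_c\ge2\delta$ on $\mathbb S$. Suppose that a surrogate with $d\le K+J-2$ outputs is calibrated on $\mathcal U$, and apply Lemma A.4 with this $\delta$. The Borsuk–Ulam theorem gives $\xi$ with $\tilde u(P_\xi)=\tilde u(P_{-\xi})$. The two regrets of the common decoded action sum to $\max_c\xi_c-\min_c\xi_c\ge2\delta$. Yet each is below $\delta$, a contradiction. ∎

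*Proof of Proposition 5.2.* Let $\pi$ be the product of $J$ Bernoulli$(3/4)$ laws. For $\|\xi\|_\infty\le1/(8J)$, define $P_\xi$ by taking $y$ uniform and $Z$ independent of $y$, with
$$P_\xi(Z=z)=\pi(z)\Big(1+\tfrac{16}3\sum_j\xi_j\big(z_j-\tfrac34\big)\Big).$$
Incorrect experts behave as above. The factor in parentheses is at least $1/2$, so these laws have a common support. They are affine in $\xi$, and $p_j=3/4+\xi_j$.

Suppose that a surrogate with $d\le J-2$ outputs is calibrated on $\mathcal M_\gamma$. Apply Lemma A.4 to $\{P_\xi\}\cap\mathcal M_\gamma$ with $\delta=\gamma$. On this set, $\tilde u$ decodes to the best expert. Let $s=4J^2\gamma$, $\xi^0_j=js$, and $u=\tilde u(P_{\xi^0})$. Then $\mathrm{dec}(u)=\bot_J$.

The map $\xi\mapsto\mathbb E_{P_\xi}\nabla\tilde\psi(u,\omega)\in\mathbb R^d$ is affine. It is therefore constant along some $h\ne0$ with $h_J=0$. Scale $h$ so that $\max_jh_j=\|h\|_\infty=1$. For $\lambda\in[Js,2Js]$, the vector $\xi=\xi^0+\lambda h$ satisfies $\|\xi\|_\infty\le3Js\le1/(8J)$. The gradient at $u$ is unchanged, so $\tilde u(P_\xi)=u$. However, expert $J$ is not best under $P_\xi$.

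It remains to choose $\lambda$ with $P_\xi\in\mathcal M_\gamma$. Fix $i\ne j$. If $|\xi_i-\xi_j|<\gamma$ for some such $\lambda$, then $|h_i-h_j|\ge(s-\gamma)/(2Js)\ge1/(4J)$. The values of $\lambda$ for which this happens thus form an interval of length at most $8J\gamma$. Over all pairs, the total length is at most $\binom J2\,8J\gamma<Js$. Some $\lambda$ therefore separates all the accuracies by at least $\gamma$, which contradicts $\mathrm{dec}(u)=\bot_J$. ∎
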